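\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ChT}{\mathsf{T}}
\newcommand{\ChU}{\mathsf{U}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{Learning Curves of NTK Models are Predictable up to $n\log n$:\\
A Universal Scaling Law, Finite-Width Stability,\\ and Optimal Forecasting}
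\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test error of a large training run is usually forecast from small runs by assuming a power law. We determine how far such a forecast can reach when nothing is assumed about the shape of the curve. The setting is gradient flow on Neural Tangent Kernel (NTK) and random-feature models, with expected test error $R(N,M,T)$ for $N$ examples, width $M$ and training time $T$.
We prove a \emph{universal scaling law}: one explicit linear formula, the same for all bounded feature maps and all distributions with bounded labels, approximates $R(N,M,T)$ using runs whose sample size, width and time are at most $n$.
We then turn the law into a \emph{forecast from a single pilot} with $n$ examples and $n$ neurons. Under a fourth-moment condition on the pilot runs, for all $M\ge n$ and $Cn\le T\le N$,
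\[
\E\big|\widehat R-R(N,M,T)\big|\;\le\;C\,n^{-c\,n/T},
\]
and no method does better than $c\,n^{-Cn/T}$, even for the two-layer ReLU NTK. Data, width and time can therefore be extrapolated together, with vanishing error, by a factor $o(\log n)$ and no further.
The moment condition is sharp in its exponent. The moments are always $O(n)$, any bound $n^{1-\alpha}$ with $\alpha>0$ suffices, and under the bound $n$ even a factor of two is out of reach.
\end{abstract}

\section{Introduction}
In the NTK regime a network is a linear model in its tangent features, so its generalization is determined by a kernel and a data distribution. Neither is known in closed form in practice. What is available is a network of moderate width evaluated on a moderate sample. What can such a measurement say about the \emph{test error} of a wider model, trained for longer on more data?

Shukla~\cite{shukla} studies a label-free form of this question. The effective rank $(\tr\mathbf K)^2/\|\mathbf K\|_F^2$ of the NTK Gram matrix converges to a constant $r_\infty$, is stable at finite width, and is extrapolated there by fitting a line in $1/n$. Labels and training time are left as open directions. We treat the test error itself, which depends on both. The line in $1/n$ becomes a polynomial of degree about $\log n$ in the inverse sample size and the inverse width, and it is combined with an extrapolation in time. The result has the form
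\begin{equation}\label{eq:intro}
R(N,M,T)\;\approx\;\sum_{a,b,k,l}\ell_a(N)\,\ell_b(M)\,p_k\,p_l\;\rho(n_a,n_b;kh,lh),
\end{equation}
where $\rho$ is the mean product of the test residuals at two checkpoints of a small run. The coefficients depend on neither the kernel nor the data. No eigenvalue decay, source condition or Gaussian equivalence is assumed.

\paragraph{Toy intuition.}
Suppose the features are orthonormal, the $i$th has probability $q_i$, and all labels equal $1$. With unlimited data the test error at time $T$ is $\sum_iq_ie^{-2Tq_i}$. This is the expected mass of the species missed by a Poisson sample of mean size $2T$. Unseen species can be predicted from $n$ observations up to sample sizes of order $n\log n$~\cite{osw}. For general features the training and test covariances do not commute, and the test error is no longer a sum over eigenvalues. We show that the horizon is nevertheless the same.

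\paragraph{Contributions.}
(1) A universal scaling law in data, width and time; (2) a forecast from one dataset and one network, using $O(\log^2n)$ small runs; (3) concentration of the test error when sample size, width and time are comparable; (4) a matching minimax lower bound; and (5) sharpness of the moment condition.

\paragraph{Roadmap.}
The model is defined in Section~\ref{sec:setup} and the law is proved in Section~\ref{sec:law}. Section~\ref{sec:est} gives the forecast, whose analysis uses the stability theorem of Section~\ref{sec:stab}. The two impossibility results are in Section~\ref{sec:lower}. Earlier work and limitations follow in Sections~\ref{sec:related} and~\ref{sec:disc}.

\section{Setup and assumptions}\label{sec:setup}
Examples $z_i=(x_i,y_i)$ are i.i.d.\ from $\cD$. Neurons $w_j$ are i.i.d.\ from $\pi$, independently of the examples. Both live on standard Borel spaces. A neuron contributes a tangent feature $\psi(x,w)$ in a separable Hilbert space.

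\begin{assumption}[Boundedness]\label{as:bdd}
$|y|\le1$ and $\|\psi(x,w)\|\le1$.
\end{assumption}

This assumption is in force throughout. The choice $\psi(x,w)=x\one\{w\cdot x>0\}$ gives the NTK of a two-layer ReLU network with trained first layer. Scalar $\psi$ gives random features. A $\psi$ that ignores $w$ gives an arbitrary bounded kernel, such as the empirical NTK of any fixed network.

At width $M$ put $\phi(x)=M^{-1/2}(\psi(x,w_j))_{j\le M}$ and $f_t(x)=\ip{\phi(x)}{\theta_t}$. Gradient flow on the squared loss of $N$ examples is
\[
\dot\theta_t=b-A\theta_t,\qquad\theta_0=0,\qquad A=\frac1N\sum_{i\le N}\phi(x_i)\otimes\phi(x_i),\qquad b=\frac1N\sum_{i\le N}y_i\phi(x_i).
\]
Let $\cD_N$ be the empirical distribution, $k_x=\ip{\phi(x)}{\phi(\cdot)}$, and $K$ the integral operator of this kernel on $L^2(\cD_N)$. With $F_t(a)=\int_0^te^{-ua}du$,
\begin{equation}\label{eq:dual}
f_t(x)=\ip{\phi(x)}{F_t(A)b}=\ip{y}{F_t(K)k_x}_{L^2(\cD_N)},\qquad \|\theta_t\|\le\sqrt t,\qquad\|A^{1/2}\theta_t\|\le1 .
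\end{equation}
The two bounds follow from $\sqrt a\,F_t(a)\le\sqrt t$ and $aF_t(a)\le1$. We allow $N=\infty$ and $M=\infty$, in which case the corresponding average is an integral against $\cD$ or $\pi$.

For a fresh example $z$, define the residual $r_t(z)=y-f_t(x)$ and
\[
\rho(N,M;s,t)=\E[r_s(z)r_t(z)],\qquad R(N,M,T)=\rho(N,M;T,T).
\]
The expectation is over $z$, the training set and the neurons. For a fresh neuron $w$, let $\gamma_t(w)=N^{-1}\sum_ir_t(z_i)\psi(x_i,w)$ be the gradient signal it would receive. The fourth moments at pilot scale $n$ are summarized by
\[
\kappa_n=\sup_{n/5\le N,M\le n}\ \sup_{t\le n}\ \max\Big\{1,\ \E\,r_t(z)^4,\ (1+t)^2\,\E\|\gamma_t(w)\|^4\Big\}.
\]

\begin{assumption}[No dominant example or neuron]\label{as:mom}
$\kappa_n\le n^{1-\alpha}$ for a fixed $\alpha\in(0,1)$.
\end{assumption}

One always has $\kappa_n\le Cn$ (Appendix~\ref{app:kappa}), so this asks only for a polynomial saving over the worst case. It involves no run larger than the pilot, and Section~\ref{sec:law} does not use it.

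\paragraph{Notation and conventions.}
For a random vector, $\|\chi\|_{L^q}=(\E\|\chi\|^q)^{1/q}$. The Chebyshev polynomials of the first and second kind are $\ChT_k$ and $\ChU_k$. Constants $c,C>0$ may change between lines and are absolute unless stated otherwise. We set $1/\infty=0$.

\section{Universal scaling law}\label{sec:law}
Fix $\delta\in(0,1]$, a pilot scale $n\ge8$, and an integer $J$ with $\delta\log n\le J\le n/8$. Put
\[
c_0=\big(e^{-19-3/\delta}/18\big)^2,\qquad T_0=c_0n .
\]

\paragraph{Size weights.}
For $0\le a<2J$ define the sizes and the Lagrange weights
\begin{equation}\label{eq:size}
n_a=\lfloor n/2\rfloor-a\lfloor n/(8J)\rfloor\in[n/4,n/2],\qquad
\ell_a(N)=\prod_{a'\ne a}\frac{1/N-1/n_{a'}}{1/n_a-1/n_{a'}} .
\end{equation}

\paragraph{Time weights.}
Given $T>0$, let $Q=\lceil JT/T_0\rceil$ and $h=T/Q$, so that $Jh\le T_0$. Let $S$ be a sum of $Q$ independent uniform signs, and define $p_0,\dots,p_J$ by
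\begin{equation}\label{eq:time}
p(u)=\sum_{k=0}^Jp_ku^k=\E\big[\ChT_{|S|}(u)\one\{|S|\le J\}\big].
\end{equation}
Write $\cF[\rho]$ for the right side of \eqref{eq:intro}, summed over $0\le a,b<2J$ and $0\le k,l\le J$. It involves only runs with sample size, width and time at most $n/2$.

\begin{theorem}[Universal scaling law]\label{thm:law}
For every $(\cD,\pi,\psi)$ satisfying Assumption~\ref{as:bdd}, all $n\le N,M\le\infty$ and all $T>0$,
\[
\big|R(N,M,T)-\cF[\rho]\big|\;\le\;15\Big(1+\frac TN\Big)^2\exp\Big(-\frac{c_0Jn}{8T}\Big)+12e^{-J}.
\]
The absolute values of the coefficients of $\cF$ sum to at most $e^{18J}$.
\end{theorem}

The proof has two parts. Up to time $T_0$, the function $\rho$ is exponentially close to a polynomial in $1/N$, and likewise in $1/M$. Beyond $T_0$, the residual is close in \emph{test} norm to a combination of early residuals.

For the first part, say that a square-integrable function of independent variables has \emph{degree at most $j$} if it is a sum of functions of at most $j$ variables each.

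\begin{lemma}[Sampling noise on low-degree vectors]\label{lem:deg}
Let $\xi_1,\dots,\xi_N$ be i.i.d., and let $X_i=X(\xi_i)$ be operators with $0\preceq X_i\preceq I$, mean $\Sigma$ and average $\bar X$. For $\eta>0$ put $D=(\Sigma+\eta)^{1/2}$ and $\widetilde V=D^{-1}(\bar X-\Sigma)D^{-1}$. If $\chi$ has degree at most $j-1$ and $j\le N\eta$, then $\widetilde V\chi$ has degree at most $j$ and
\[
\|\widetilde V\chi\|_{L^2}\le3\sqrt{j/(N\eta)}\;\|\chi\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Write $\widetilde V=\sum_iY_i$, where $Y_i=Z_i-\E Z_i$ and $Z_i=D^{-1}X_iD^{-1}/N$. The claim about degrees is immediate. Since $0\preceq Z_i\preceq I/(N\eta)$ and $\E Z_i\preceq I/N$,
\[
\|Y_i\|\le\frac1{N\eta},\qquad \E Y_i^2\preceq\E Z_i^2\preceq\frac{I}{N^2\eta}.
\]
Let $E_i$ integrate out $\xi_i$, and let $E_i^\perp=I-E_i$. By the Hoeffding decomposition, $\sum_i\|E_i^\perp\chi'\|_{L^2}^2\le j\|\chi'\|_{L^2}^2$ for every $\chi'$ of degree at most $j$. Since $E_i\chi'$ is independent of $Y_i$, also $\sum_i\|Y_iE_i\chi'\|_{L^2}^2\le\|\chi'\|_{L^2}^2/(N\eta)$. In the $L^2$ inner product $\ip{E_i\chi'}{Y_iE_i\chi}=0$, so
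\[
\ip{\chi'}{Y_i\chi}=\ip{E_i^\perp\chi'}{Y_iE_i\chi}+\ip{Y_iE_i\chi'}{E_i^\perp\chi}+\ip{E_i^\perp\chi'}{Y_iE_i^\perp\chi}.
\]
Summing over $i$ and applying Cauchy--Schwarz gives
\[
|\ip{\chi'}{\widetilde V\chi}|\le\Big(2\sqrt{\tfrac j{N\eta}}+\tfrac j{N\eta}\Big)\|\chi'\|_{L^2}\|\chi\|_{L^2}.
\]
Take $\chi'=\widetilde V\chi$.
\end{proof}

\begin{lemma}[Polynomial dependence on $1/N$ and $1/M$]\label{lem:size}
Let $s,t\le T_0$. For each $M\le\infty$ there is a polynomial $P$ of degree at most $2J-1$ such that
\[
|\rho(N,M;s,t)-P(1/N)|\le\varepsilon_J:=3n^3(18\sqrt{c_0})^J\qquad\text{for all }n/4\le N\le\infty .
\]
The same holds with the roles of $N$ and $M$ exchanged.
\end{lemma}

\begin{proof}
Condition on the neurons and the test example. The first formula in \eqref{eq:dual} has the form
\begin{equation}\label{eq:form}
f_t(x)=\ip{v}{F_t(\bar X)\bar\beta},
\end{equation}
where $v$ is fixed, $\|v\|\le1$, and $(\bar X,\bar\beta)$ is the average of $N$ i.i.d.\ pairs $(X_i,\beta_i)$ with $0\preceq X_i\preceq I$ and $\|\beta_i\|\le1$. If we instead condition on the training and test examples, the second formula in \eqref{eq:dual} has the same form, because $K$ and $k_x$ are averages over the $M$ neurons. It therefore suffices to treat \eqref{eq:form}.

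Use the notation of Lemma~\ref{lem:deg} with $\eta=(J+1)/T_0$, and complexify the Hilbert space. For $\zeta=\eta+i\omega$ put $G=(\zeta+\Sigma)^{-1}$ and $V=\bar X-\Sigma$. Laplace inversion and the resolvent identity give
\[
F_t(\bar X)=\frac1{2\pi}\int_\R\frac{e^{t\zeta}}{\zeta}(\zeta+\bar X)^{-1}d\omega,\qquad
(\zeta+\bar X)^{-1}=\sum_{j<J}G(-VG)^j+(\zeta+\bar X)^{-1}(-VG)^J .
\]
Let $\tilde f_t(x)$ be the contribution of the sum over $j<J$ to \eqref{eq:form}. It is real, by the symmetry $\omega\mapsto-\omega$. For the remainder, note that
\[
(VG)^J=D\,(\widetilde V\cdot DGD)^JD^{-1},\qquad\|DGD\|\le1,\qquad\|(\zeta+\bar X)^{-1}\|\le1/|\zeta| .
\]
The vector $\bar\beta$ has degree at most one, and deterministic operators do not raise the degree. Apply Lemma~\ref{lem:deg} $J$ times, each time with $j\le J+1$. Since $\|D\|\|D^{-1}\|\le\sqrt{1+1/\eta}$ and $\int|\zeta|^{-2}d\omega=\pi/\eta$,
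\[
\|f_t(x)-\tilde f_t(x)\|_{L^2}\le\frac{e^{J+1}}{2\eta}\sqrt{1+\frac1\eta}\,\Big(3\sqrt{\frac{T_0}N}\Big)^J\le n^{3/2}(18\sqrt{c_0})^J .
\]
For $N=\infty$ the remainder is zero. As $|r_s|,|r_t|\le1+\sqrt{T_0}\le n$, the conditional mean of $r_sr_t$ is within $\varepsilon_J$ of that of $(y-\tilde f_s(x))(y-\tilde f_t(x))$.

Each term of $\tilde f_t(x)$ is multilinear in at most $J$ sample averages. The last product is therefore of the form
\[
N^{-2J}\sum_{i_1,\dots,i_{2J}}g(\xi_{i_1},\dots,\xi_{i_{2J}}),
\]
with a bounded $g$ that does not depend on $N$. Group the tuples by their pattern of equal indices. A pattern with $m\ge1$ blocks has weight $N(N-1)\cdots(N-m+1)/N^{2J}$. So the conditional mean is a polynomial in $1/N$ of degree at most $2J-1$, and its value at $0$ corresponds to $N=\infty$. The bound on $g$ is uniform in the conditioning, so we may average the coefficients to obtain $P$.
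\end{proof}

For the second part, extend $u^k\mapsto r_{kh}(z)$ linearly to a map $P\mapsto r[P]$ on polynomials. The coefficients of $\ChT_k$ are exponentially large, but $r[\ChT_k]$ is not.

\begin{lemma}[Chebyshev combinations on test data]\label{lem:cheb}
For all $N,M\le\infty$ and $k\ge0$, $\ \|r[\ChT_k]\|_{L^2}\le1+hk^2/N$.
\end{lemma}

\begin{proof}
If $N=\infty$, then $r[\ChT_k]=\ChT_k(e^{-hK})y$, which has norm at most $1$. Let $N<\infty$. Add the test example $z$ to the training set with weight $1/N$, and mark this run by $+$. Let $K^+$ be the Gram matrix of the $N+1$ points divided by $N$, and $\mathbf y$ their label vector. For a bounded function $g$ on $[0,\infty)$, let $Y(g)$ be the last coordinate of $g(K^+)\mathbf y$. Then $r_t^+(z)=Y(e^{-t\,\cdot})$. For deterministic $g$, exchangeability gives
\begin{equation}\label{eq:exch}
\E\,Y(g)^2=\frac{\E\|g(K^+)\mathbf y\|^2}{N+1}\le\sup|g|^2 .
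\end{equation}
Duhamel's formula gives $\theta_t^+-\theta_t=N^{-1}\int_0^te^{-(t-u)A}\phi(x)\,r_u^+(z)\,du$. Let $\mu$ be the spectral measure of $A$ at $\phi(x)$, which has mass at most $1$. Write $g[a,a']$ for the divided difference. Pairing with $\phi(x)$ shows, for $g=e^{-t\,\cdot}$,
\[
r_t(z)=Y(g)-\frac1N\int Y(g[a,\cdot\,])\,\mu(da).
\]
By linearity, the same formula gives $r[\ChT_k]$ for $g(a)=\ChT_k(e^{-ha})$. With $\epsilon_0=1$ and $\epsilon_l=2$ for $l\ge1$, the three-term recurrence yields $\ChT_k[u,u']=\sum_{l<k}\epsilon_l\ChU_{k-1-l}(u)\ChT_l(u')$. Hence
\[
-g[a,a']=\sum_{l<k}\epsilon_l\int_0^h\ChU_{k-1-l}(e^{-ha})\,e^{-(h-v)a}\,g_{l,v}(a')\,dv,\qquad g_{l,v}(a')=\ChT_l(e^{-ha'})e^{-va'}.
\]
Since $|\ChU_{k-1-l}|\le k-l$ on $[0,1]$, the random measure $\mu$ can be eliminated:
\[
|r[\ChT_k]|\le|Y(g)|+\frac1N\sum_{l<k}\epsilon_l(k-l)\int_0^h|Y(g_{l,v})|\,dv .
\]
The functions $g$ and $g_{l,v}$ are deterministic and bounded by $1$. Apply \eqref{eq:exch}, Minkowski's inequality and $\sum_{l<k}\epsilon_l(k-l)=k^2$.
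\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Time.} Work at the target sizes $(N,M)$. From $\cos^Q\vartheta=\E\cos(S\vartheta)$ we get $u^Q=\E\ChT_{|S|}(u)$, and so $r_T=\E_S\,r[\ChT_{|S|}]$. We have $\E S^2=Q$, $\E S^4\le3Q^2$ and $hQ=T$. Lemma~\ref{lem:cheb} and Cauchy--Schwarz give
\begin{equation}\label{eq:rT}
\|r_T\|_{L^2}\le1+\frac TN,\qquad
\|r_T-r[p]\|_{L^2}\le\Big(1+\frac{\sqrt3\,T}N\Big)\Pr(|S|>J)^{1/2}.
\end{equation}
If $T\le T_0$, then $Q\le J$ and the probability is zero. Otherwise $Q\le2JT/T_0$, and Hoeffding's inequality bounds it by $2e^{-JT_0/(4T)}$. The second norm in \eqref{eq:rT} is thus at most $3(1+T/N)e^{-JT_0/(8T)}$. Comparing $\E r_T^2$ with $\E\,r[p]^2$,
\begin{equation}\label{eq:timeerr}
\Big|R(N,M,T)-\sum_{k,l}p_kp_l\,\rho(N,M;kh,lh)\Big|\le15\Big(1+\frac TN\Big)^2e^{-JT_0/(8T)} .
\end{equation}

\emph{Data and width.} Appendix~\ref{app:coef} shows that $\sum_k|p_k|\le3^J$ and $\sum_a|\ell_a(N)|\le\Lambda:=2000^J$. The coefficients of $\cF$ therefore have total size at most $9^J\Lambda^2\le e^{18J}$. Fix $s,t\le T_0$ and suppress them. The weights $\ell_a$ reproduce polynomials in $1/N$ of degree at most $2J-1$, so Lemma~\ref{lem:size} gives
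\[
\Big|\rho(N,M)-\sum_a\ell_a(N)\rho(n_a,M)\Big|\le(1+\Lambda)\varepsilon_J,\qquad
\Big|\rho(n_a,M)-\sum_b\ell_b(M)\rho(n_a,n_b)\Big|\le(1+\Lambda)\varepsilon_J .
\]
Substituting both into \eqref{eq:timeerr} costs at most
\[
9^J(1+\Lambda)^2\varepsilon_J\le12\,e^{18J}n^3e^{-19J-3J/\delta}\le12e^{-J},
\]
because $n^3\le e^{3J/\delta}$.
\end{proof}

\begin{remark}[Precision sets the horizon]
If the pilot values of $\rho$ are known to within $\varepsilon$, the formula incurs an additional error of at most $e^{18J}\varepsilon$. Taking $J$ to be a small multiple of $\log(1/\varepsilon)$, within its allowed range, gives a horizon of order $n\log(1/\varepsilon)$. Exact values allow $J=\lfloor n/8\rfloor$. They determine $R(N,M,T)$ up to $o(1)$ whenever $T\le N$ and $T=o(n^2)$.
\end{remark}

\section{Scalable estimation: one dataset, one network}\label{sec:est}
Theorem~\ref{thm:law} uses expectations over training sets and networks. Algorithm~\ref{alg} replaces each of them by one measurement. All runs share the same examples and neurons, and neither $\cD$ nor $\pi$ needs to be known.

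\begin{algorithm}[ht]
\caption{Forecast of $R(N,M,T)$}\label{alg}
\begin{algorithmic}[1]
\Require labels $y_i$ and features $\psi(x_i,w_j)$ for $i,j\le n$; target $(N,M,T)$; exponent $\alpha$
\State Set $\delta=\alpha/200$ and $J=\lceil\delta\log n\rceil$. Compute $n_a,\ell_a,h,p_k$ from \eqref{eq:size} and \eqref{eq:time}.
\For{$0\le a,b<2J$}
\State Run gradient flow on the first $n_a$ examples and first $n_b$ neurons until time $Jh$.
\State For $k,l\le J$, let $\hat\rho(n_a,n_b;kh,lh)$ be the mean of $r_{kh}r_{lh}$ on the last $\lfloor n/2\rfloor$ examples.
\EndFor
\State \Return $\widehat R=\cF[\hat\rho]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Forecast error]\label{thm:est}
There are $c,C,n_0>0$, depending only on $\alpha$, with the following property. If $n\ge n_0$ and Assumptions~\ref{as:bdd} and~\ref{as:mom} hold, then for all $n\le N,M\le\infty$ and $T>0$,
\[
\E\big|\widehat R-R(N,M,T)\big|\le C\Big(1+\frac TN\Big)^2n^{-c\min\{1,\,n/T\}} .
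\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:stab} below, every measurement satisfies $\E|\hat\rho-\rho|\le C(\log n)^Cn^{-\alpha/4}$. The coefficients have total size at most $e^{18J}\le e^{18}n^{0.09\alpha}$. The triangle inequality, which needs no independence between runs, gives $\E|\cF[\hat\rho]-\cF[\rho]|\le Cn^{-\alpha/8}$. Now apply Theorem~\ref{thm:law} with $J\ge\delta\log n$.
\end{proof}

In particular, for $T=O(n)$ the test error at infinite data and infinite width is forecast at a polynomial rate. Along the ray $N=M=T\ge n$, the error vanishes whenever $T=o(n\log n)$.

\section{Finite-sample and finite-width stability}\label{sec:stab}
When training time is comparable to sample size and width, one example or one neuron can change the test error by a constant. The quantity $\kappa_n$ controls this effect.

\begin{theorem}[Stability of the test error]\label{thm:stab}
Let $n\ge20$, $n/4\le N,M\le n/2$, $s,t\le n$ and $\kappa_n\le n$. Let $\hat\rho$ be the mean of $r_sr_t$ on $\lfloor n/2\rfloor$ fresh examples, for one training set and one network. Then
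\[
\E|\hat\rho-\rho(N,M;s,t)|\le C(\log n)^C(\kappa_n/n)^{1/4}.
\]
\end{theorem}

\begin{proof}
Write $\kappa=\kappa_n$, and let $\lesssim$ hide constants and powers of $\log n$. Let $W=\E_z[r_sr_t]$, a function of the training examples and neurons. Then $\E W=\rho$ and $\E(\hat\rho-W)^2\le3\kappa/n$. It remains to show $\Var W\lesssim(\kappa/n)^{1/2}$.

\emph{Step 1: comparing test and training covariance.}
Let $\Sigma=\E_x[\phi(x)\otimes\phi(x)]$, $k=\lceil3\log n\rceil$ and $\eta=576k/N\lesssim1/n$. Condition on the neurons and form $\widetilde V$ from $\bar X=A$ as in Lemma~\ref{lem:deg}. The $X_i$ have rank at most one, so $\E\|\widetilde V\|_{\rm HS}^2\le1/(N\eta^2)$. Applying the lemma $k-1$ times to each column of $\widetilde V$ gives
\[
\E\|\widetilde V^k\|_{\rm HS}^2\le64^{-(k-1)}/(N\eta^2).
\]
By Markov's inequality, the event $\cG=\{\|\widetilde V\|\le1/2\}$ fails with probability at most $n^{-7}$. This event is invariant under permutations of the examples and of the neurons.

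On $\cG$ we have $\Sigma\preceq2A+\eta$. Since $0\preceq A\preceq I$, it follows for $0\le u\le n$ that
\begin{equation}\label{eq:smooth}
\|\Sigma^{1/2}e^{-uA}\|\lesssim(1+u)^{-1/2},\qquad\|\Sigma^{1/2}e^{-uA}A^{1/2}\|\lesssim(1+u)^{-1}.
\end{equation}
Let $\Pi_j$ project onto the block of neuron $j$. Both $\|\Sigma^{1/2}\Pi_j\|$ and $\|A^{1/2}\Pi_j\|$ are at most $M^{-1/2}$. Writing $e^{-uA}=I-\int_0^ue^{-vA}A\,dv$ and using \eqref{eq:smooth}, we get on $\cG$
\begin{equation}\label{eq:block}
\|\Sigma^{1/2}e^{-uA}\Pi_j\|\lesssim n^{-1/2}.
\end{equation}
Also $\E_zr_s^2\le2+2\|\Sigma^{1/2}\theta_s\|^2\lesssim1$ on $\cG$, by \eqref{eq:dual}. The vector $g_s=\E_z[r_s(z)\phi(x)]$ therefore satisfies
\begin{equation}\label{eq:grad}
|\ip{g_s}{v}|\lesssim\|\Sigma^{1/2}v\|\qquad\text{for all }v,\text{ on }\cG .
\end{equation}

\emph{Step 2: reduction to deletions.}
Delete one example or one neuron, keep the normalizations $1/N$ and $M^{-1/2}$, and mark the new run by $-$. A deleted neuron keeps its parameters at zero. Up to a slowing of time by a factor in $[1/2,1]$, this is a run of size $(N-1,M)$ or $(N,M-1)$, so $\kappa$ applies to it. With $\Delta_t=\theta_t-\theta_t^-$,
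\begin{equation}\label{eq:diff}
W^--W=\ip{g_s}{\Delta_t}+\ip{g_t}{\Delta_s}+\ip{\Delta_s}{\Sigma\Delta_t}.
\end{equation}
We claim that for either kind of deletion and all $s,t\le n$,
\begin{equation}\label{eq:claim}
\|\one_\cG\ip{g_s}{\Delta_t}\|_{L^2}\lesssim\kappa^{1/4}n^{-3/4},\qquad
\|\one_\cG\Sigma^{1/2}\Delta_t\|_{L^4}\lesssim\kappa^{1/4}n^{-1/2}.
\end{equation}

\emph{Step 3: deleting example $i$.}
Duhamel's formula gives
\[
\Delta_t=\frac1N\int_0^te^{-(t-u)A}\phi(x_i)\,r_u^-(z_i)\,du .
\]
Here $\|r_u^-(z_i)\|_{L^4}\le\kappa^{1/4}$, because $z_i$ is fresh for the reduced run. The second bound in \eqref{eq:claim} follows from \eqref{eq:smooth}. For the first, put $a_i(u)=\ip{g_s}{e^{-uA}\phi(x_i)}$. On $\cG$, \eqref{eq:smooth} and \eqref{eq:grad} give
\[
\max_i a_i(u)^2\lesssim(1+u)^{-1},\qquad\frac1N\sum_ia_i(u)^2=\|A^{1/2}e^{-uA}g_s\|^2\lesssim(1+u)^{-2}.
\]
By exchangeability, $\|\one_\cG a_i(u)\|_{L^4}\lesssim(1+u)^{-3/4}$. The inequalities of Minkowski and H\"older yield
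\[
\|\one_\cG\ip{g_s}{\Delta_t}\|_{L^2}\lesssim\frac{\kappa^{1/4}}n\int_0^t(1+t-u)^{-3/4}du\lesssim\kappa^{1/4}n^{-3/4}.
\]

\emph{Step 4: deleting neuron $j$.}
Regard $\gamma_u^-(w_j)$ as a vector in block $j$. Then
\[
\Delta_t=M^{-1/2}\int_0^te^{-(t-u)A}\gamma_u^-(w_j)\,du,\qquad\|\gamma_u^-(w_j)\|_{L^4}\lesssim\kappa^{1/4}(1+u)^{-1/2}.
\]
The second bound in \eqref{eq:claim} follows from \eqref{eq:block}. For the first, put $b_j(u)=\|\Pi_je^{-uA}g_s\|$. On $\cG$, \eqref{eq:smooth}--\eqref{eq:grad} give $\max_jb_j(u)^2\lesssim1/n$ and $\sum_jb_j(u)^2\lesssim(1+u)^{-1}$. By exchangeability, $\|\one_\cG b_j(u)\|_{L^4}\lesssim n^{-1/2}(1+u)^{-1/4}$. Hence
\[
\|\one_\cG\ip{g_s}{\Delta_t}\|_{L^2}\lesssim\frac{\kappa^{1/4}}n\int_0^t(1+t-u)^{-1/4}(1+u)^{-1/2}du\lesssim\kappa^{1/4}n^{-3/4}.
\]

\emph{Step 5: summing.}
Each $W^-$ is independent of the deleted variable, and $|W|,|W^-|\le(1+\sqrt n)^2$ always. The Efron--Stein inequality, with \eqref{eq:diff} and \eqref{eq:claim}, gives
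\[
\Var W\lesssim n\big(\kappa^{1/2}n^{-3/2}+\kappa n^{-2}+n^2n^{-7}\big)\lesssim(\kappa/n)^{1/2}.\qedhere
\]
\end{proof}

\section{Lower bounds: when is forecasting impossible?}\label{sec:lower}
In this section the forecaster knows $\psi$ and $\pi$, has unlimited computation, and observes $n$ examples from $\cD$.

\begin{theorem}[The horizon is $n\log n$]\label{thm:lower}
There are absolute constants $c,C,C_1,n_0>0$ with the following property. Let $n\ge n_0$, $M\ge n$ and $C_1n\le T\le N$. Let $\psi(x,w)=x\one\{w\cdot x>0\}$ with $w\sim\mathcal N(0,I_d)$ and $d\ge4T$. Then every forecast $\widehat R$ satisfies
\[
\sup_{\cD:\ \kappa_n\le C}\E\big|\widehat R-R(N,M,T)\big|\ge c\,n^{-Cn/T},
\]
where $\cD$ ranges over distributions with $\|x\|\le1$ and $|y|\le1$.
\end{theorem}

Theorems~\ref{thm:est} and~\ref{thm:lower} together show that, under Assumption~\ref{as:mom} and in this range, the minimax error is $n^{-\Theta(n/T)}$ up to constant factors. It tends to zero if and only if $T=o(n\log n)$.

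\begin{proof}
We adapt the moment-matching method of~\cite{wy,osw}.

\emph{Instances.}
Let $x$ be the $i$th coordinate vector with probability $q_i$, and let $y=1$. The features of distinct inputs are orthogonal. Their squared norms $k_i$ are distributed as $k\sim\mathrm{Bin}(M,1/2)/M$, with $k=1/2$ if $M=\infty$. If $\hat q_i$ is the training frequency, the residual at input $i$ is $e^{-tk_i\hat q_i}\le1$. Moreover
\[
\|\gamma_t(w)\|^2\le\sum_i\hat q_i^{\,2}e^{-2tk_i\hat q_i}\le\sum_i\hat q_i\min\{1,1/(tk_i)\}.
\]
At widths of at least $n/5$ we have $\Pr(k<1/4)\le e^{-cn}$. Jensen's inequality then gives $\kappa_n\le C$.

At the target sizes put $U=N(1-e^{-2Tk/N})$, with $U=2Tk$ if $N=\infty$. Then $U\le2T$. Since $T\le N$, we also have $U\ge T/2$ with probability at least $1/2$. The binomial generating function and the bound $|(1-v/N)^N-e^{-v}|\le1/N$ for $0\le v\le N$ give
\begin{equation}\label{eq:risk}
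R(N,M,T)=\sum_iq_iH(q_i)+O(1/n),\qquad H(q)=\E e^{-Uq}.
\end{equation}
The function $q\mapsto qH(q)$ is $1$-Lipschitz.

\emph{Priors.}
Let $L=\lceil2\log n\rceil$ and $\tau=L/(4e^2n)$. Appendix~\ref{app:approx} provides probability measures $\nu_0,\nu_1$ on $[1/T,\tau]$ that share their first $L$ moments and satisfy
\begin{equation}\label{eq:gap}
\Gamma:=\Big|\int H\,d\nu_0-\int H\,d\nu_1\Big|\ge c\,n^{-Cn/T}.
\end{equation}
Choose $C_1$ so large that $\Gamma\ge cn^{-1/4}$. Under prior $\sigma\in\{0,1\}$, draw a Poisson process $\{v_i\}$ with intensity $\nu_\sigma(dv)/v$. Put $Z=\sum_iv_i$ and $q_i=v_i/Z$, and place these masses on distinct, uniformly random coordinates. The expected number of points lies in $[1/\tau,T]$. So the event that there are no points, or more than $d$, has probability $o(1)$; on that event use a point mass. All $o(1)$ terms are uniform in $(N,M,T)$.

The sums $Z$ and $\sum_iv_iH(v_i)$ have means $1$ and $\int H\,d\nu_\sigma$, and variances at most $\tau$. Replacing $v_i$ by $q_i$ changes the second sum by at most $|Z-1|$. Since $\sqrt\tau=o(\Gamma)$, \eqref{eq:risk} shows that $|R-\int H\,d\nu_\sigma|\le\Gamma/4$ with probability $1-o(1)$.

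\emph{Indistinguishability.}
Give atom $i$ an independent $\mathrm{Poi}(2nv_i)$ count. The numbers of atoms with count $r=1,2,\dots$ are independent Poisson variables, with means
\[
m_r^\sigma=2n\int e^{-2nv}\frac{(2nv)^{r-1}}{r!}\,\nu_\sigma(dv).
\]
Expand in powers of $v$. The terms of degree at most $L$ agree under the two priors, so
\[
\sum_{r\ge1}|m_r^0-m_r^1|\le4n\sum_{j>L}\frac{(4n\tau)^j}{j!}\le4ne^{-L}\le\frac4n .
\]
This bounds the total variation distance between the two laws of the count profile. With probability $1-o(1)$ the total count is at least $n$. An i.i.d.\ sample of size $n$ can then be simulated from the profile alone, by giving the observed atoms random distinct coordinates and drawing $n$ of the counted items without replacement. Hence the two laws of the sample are at distance $o(1)$. By Le Cam's argument, under one of the priors any forecast errs by at least $\Gamma/4$ with probability at least $1/2-o(1)$.
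\end{proof}

\begin{remark}[Constant effective rank does not help]
Mix each instance with one further coordinate vector that has probability $9/10$ and label $0$. The sum in \eqref{eq:risk} becomes $\frac1{10}\sum_iq_iH(q_i/10)$, which changes only the constants in the proof. The limit $r_\infty=\E[k(x,x)]^2/\E[k(x,x')^2]$ of~\cite{shukla}, for the infinite-width NTK $k$, is then $100/81+o(1)$ with high probability under both priors.
\end{remark}

\begin{theorem}[The moment exponent is sharp]\label{thm:sharp}
Let $\psi(x,w)=x\in[0,1]$, $n\ge2$ and $T\ge2n$. For all $N,M$ and every forecast,
\[
\sup_{\cD:\ \kappa_n\le n}\E\big|\widehat R-R(N,M,T)\big|\ge\frac1{20}.
\]
\end{theorem}

\begin{proof}
Let $\cD_0$ be the point mass at $(T^{-1/2},1)$. Let $\cD_1$ move mass $1/T$ from there to $(1,0)$. Under $\cD_0$ we have $R=e^{-2}$. Under $\cD_1$, every parameter $\theta=u\sqrt T$ has test error $(1-1/T)(1-u)^2+u^2\ge3/8$.

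In both cases $0\le\theta_t\le t/\sqrt T$ and $|\gamma_t|\le T^{-1/2}$. Therefore $\kappa_n\le1+n^4/T^3\le n$. The laws of $n$ examples are at total variation distance at most $n/T\le1/2$. The two-point bound gives error at least $\frac14(3/8-e^{-2})>1/20$.
\end{proof}

\section{Related work}\label{sec:related}
\textbf{Scaling laws.} Empirical forecasts fit a parametric curve to small runs~\cite{kaplan,hoffmann}. Linearized networks~\cite{jacot} and random features are the standard models in which such curves are derived~\cite{bahri,maloney,bordelon}, typically with Gaussian features and power-law spectra. Recent dimension-free risk formulas for spectral filters allow general spectra, but impose concentration conditions on the features~\cite{cheng}. Theorem~\ref{thm:law} needs only boundedness. It relates measurable quantities at different scales and does not give a closed form for the curve.

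\textbf{Estimation from small samples.} Kong and Valiant estimate covariance spectra~\cite{kv17} and the error of the best linear predictor~\cite{kv18} from sublinear samples, under structural assumptions on the covariates. Chun, Chung and Lee~\cite{chun} estimate spectral moments when both inputs and neurons are sampled. Ameli et al.\ extrapolate the log-determinant~\cite{ameli1} and spectrum~\cite{ameli2} of a large matrix from submatrices, assuming a scaling law or freeness. We know of no earlier guarantee for extrapolating test error with arbitrary bounded features to the horizon $n\log n$.

\textbf{Unseen species.} The closest result is that of Orlitsky, Suresh and Wu~\cite{osw}, building on Good and Toulmin~\cite{gt}. They predict the number of new species in a sample $t$ times larger with normalized error $n^{-\Theta(1/t)}$. This is the analogue of our problem for orthogonal features. Our lower bound follows their approach and that of Wu and Yang~\cite{wy}. The main new content here is the upper bound for general features, labels and widths.

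\textbf{Extrapolation and stability.} Polynomial extrapolation in $1/N$ is the generalized jackknife~\cite{sgo}, which Koltchinskii~\cite{kolt} applies to functionals of Gaussian covariance operators. Approximating $u^Q$ by a truncated Chebyshev expansion is due to Newman and Rivlin~\cite{nr}; see~\cite{sv} for the random-walk form. The exchangeability step in Lemma~\ref{lem:cheb} is a leave-one-out argument of the kind used for ridge regression in~\cite{mr}. The splitting in Lemma~\ref{lem:deg} mirrors the creation, annihilation and number operators of Fock space.

\section{Discussion and limitations}\label{sec:disc}
The results are for gradient flow with squared loss and fixed features, started from the zero predictor. They do not cover feature learning or stochastic gradients. Extrapolation in width requires i.i.d.\ neurons. For a deep network the theorems extrapolate data and time, with its NTK held fixed. The target is the \emph{expected} test error, and the lower bound concerns the number of examples rather than the number of neurons.

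The constants, especially $c_0$, are far too small for practical use, and we report no experiments. The theorems identify the order of the horizon and of the error exponent. The sharp constant in that exponent remains open.

\section{Conclusion}
Learning curves of NTK models obey one approximate linear relation across scales, whatever the kernel and the data. When no single example or neuron dominates, a pilot of size $n$ forecasts the test error of runs whose data, width and time are all $o(n\log n)$. In the worst case no method reaches further.

\appendix

\section{Size of the coefficients in Theorem~\ref{thm:law}}\label{app:coef}
By the recurrence $\ChT_{k+1}=2u\ChT_k-\ChT_{k-1}$, the absolute values of the coefficients of $\ChT_k$ sum to at most $3^k$. Hence $\sum_k|p_k|\le3^J$.

For the size weights, use the variable $n/N\in[0,1]$. The nodes $n/n_a$ lie in $[2,4]$. Since $\lfloor n/(8J)\rfloor\ge n/(16J)$, they satisfy $|n/n_a-n/n_{a'}|\ge|a-a'|/(4J)$. With $m=2J-1$,
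\[
\sum_a|\ell_a(N)|\le\sum_{a=0}^m\frac{(16J)^m}{a!\,(m-a)!}=\frac{(32J)^m}{m!}\le\frac{(32J)^{2J}}{(2J)!}\le(16e)^{2J}\le2000^J .
\]

\section{Moment matching for Theorem~\ref{thm:lower}}\label{app:approx}
Let $\mathcal E$ be the error of best uniform approximation of $H$ on $[1/T,\tau]$ by polynomials of degree at most $L$. By Hahn--Banach duality (see~\cite{wy}), there are two probability measures on this interval that share their first $L$ moments and whose integrals of $H$ differ by $2\mathcal E$. So it suffices to bound $\mathcal E$ from below. We may assume $T\ge32e^2n$, which gives $T\tau\ge8L$.

Substitute $q=1/T+(\tau-1/T)(1-\cos\vartheta)/2$, and put $\mu=U(\tau-1/T)/2$. Given $U$, let $Y$ be the difference of two independent $\mathrm{Poi}(\mu/2)$ variables. Then
\[
H(q)=\E\big[e^{-U/T}e^{-\mu(1-\cos\vartheta)}\big]=\E\big[e^{-U/T}\cos(Y\vartheta)\big].
\]
Thus $H$ has nonnegative cosine coefficients. The de la Vall\'ee Poussin operator has norm at most $3$. Its multipliers lie in $[0,1]$, equal $1$ up to frequency $L$, and vanish from frequency $2L$ on. Evaluating its error at $\vartheta=0$ gives
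\[
4\mathcal E\ge\E\big[e^{-U/T}\one\{|Y|\ge2L\}\big]\ge e^{-2}\Pr(Y\ge2L).
\]

With probability at least $1/2$ we have $U\ge T/2$, and then $\mu\ge T\tau/8\ge L$. Condition on such a $U$. Split $Y$ into $m=\lceil16L^2/\mu\rceil$ i.i.d.\ symmetric Poisson differences, each with variance $v=\mu/m\ge1/32$ and fourth moment $3v^2+v\le35v^2$. By the Paley--Zygmund inequality and symmetry, each is at least $\sqrt v/2$ with probability at least $1/125$. If all of them are, then $Y\ge\sqrt{m\mu}/2\ge2L$. Since $m\le1+CnL/T$, we obtain $\mathcal E\ge c\exp(-CnL/T)$, which proves \eqref{eq:gap}.

\section{The bound $\kappa_n\le Cn$}\label{app:kappa}
Let $n/5\le N,M\le n$ and $t\le n$. By \eqref{eq:dual} and the first bound in \eqref{eq:rT}, which holds at all sizes, $\E r_t^4\le(1+\sqrt t)^2(1+t/N)^2\le Cn$.

For $\gamma_t$, add the fresh neuron $w$ to the network with the same normalization, and mark this run by $+$. The squared norm of its training gradient is
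\[
\frac1M\sum_{j\le M+1}\|\gamma_u^+(w_j)\|^2\le\sup_{0\le a\le2}ae^{-2ua}\le\frac2{1+u}.
\]
Exchangeability gives $\E\|\gamma_u^+(w)\|^2\le2/(1+u)$. Duhamel's formula for the training residuals gives
\[
\|\gamma_t(w)-\gamma_t^+(w)\|\le\|r_t-r_t^+\|_{L^2(\cD_N)}\le\frac1M\int_0^t\|\gamma_u^+(w)\|\,du .
\]
Hence $\E\|\gamma_t(w)\|^2\le C/(1+t)$. Since $\|\gamma_t(w)\|\le1$, we conclude that $(1+t)^2\E\|\gamma_t(w)\|^4\le Cn$.

\end{document}
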